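# Optimal In-Context Refinement Is Coordinate Descent, Not Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of linear self-attention (LSA) that receives the right initial guess performs one step of gradient descent (GD) from the prior mean. We determine what can be achieved by refining the guess repeatedly. In each round, an arbitrary controller chooses the weights, the number of heads and the guess from all earlier outputs. We consider noisy in-context linear regression in dimension $d$, with context size proportional to $d$.

For $\tau d$ rounds made before the query arrives, we find the exact limiting optimal risk, which solves a delay equation in $\tau$. We also find it when $o(d)$ further rounds may use the query. In particular, $o(d)$ rounds of refinement cannot beat a single GD step. When all rounds may use the query, the optimal excess risk is $\Theta(e^{-\lambda\tau})$ for an explicit $\lambda$. A cyclic coordinate method with one head per round attains all these bounds. Its exponent is strictly larger than that of the best full-gradient method, and less than twice as large.

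## 1 Introduction

A language model can learn a task from examples in its prompt, an ability known as in-context learning (ICL). The best understood explanation is that attention runs an optimizer. In linear regression, one LSA layer can implement a GD step (von Oswald et al., 2023), and for a centered prior this is the best that the layer can do (Ahn et al., 2023; Mahankali et al., 2024).

A non-zero prior mean breaks this correspondence (Zhang et al., 2024). Xie et al. (2025) trace the failure to the label slot $y_q$ of the query, which they call the *initial guess*, and restore the GD step by training it. They also observe that language models improve on guesses supplied by another model. This suggests that attention is a device for refining guesses. Yet none of their LSA models does better than one GD step, whatever the guess or the number of heads.

The output of one pass can serve as the guess for the next, which leads to the question of this paper: *how far can linear attention refine a guess, and is GD the best way to do it?*

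We answer it with no restriction on the computation between passes. The only bottleneck is that each pass returns one number, which is linear in the Gram matrix of the context. GD turns out to be optimal while the number of passes is $o(d)$, and strictly suboptimal once it is proportional to $d$.

**Contributions.**

1. We compute the exact optimal risk after $\tau d$ rounds that do not see the query, followed by either no rounds or $o(d)$ rounds that do (Theorem 1).
2. We deduce that one GD step from the prior mean is optimal among all refinement schemes with $o(d)$ rounds (Corollary 2).
3. We prove that seeing the query throughout improves the excess risk by at most a constant factor. This gives the exact exponent of test-time scaling (Theorem 3).

**Scope.** The lower bounds cover every network that reads fixed context tokens only through linear attention, where an attention output with $k$ coordinates counts as $k$ rounds. MLPs, memory, chains of thought and external guess models are unrestricted, provided they have no other access to the context. Networks that rewrite the context tokens are not covered.

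### 1.1 Related Work

The optimality theorems of Ahn et al. (2023), Mahankali et al. (2024) and Zhang et al. (2024) concern one pass of a fixed parametric model. Huang et al. (2025) show that linear attention with a chain of thought learns multi-step GD, and Takanami and Pehlevan (2026) study such models asymptotically. We optimize over all adaptive procedures instead.

Celentano et al. (2020) and Montanari and Wu (2022) prove that Bayes approximate message passing (AMP) is optimal among first-order methods. Braverman et al. (2020) and Dereziński et al. (2026) prove lower bounds for linear systems under matrix-vector queries. One such query amounts to $d$ scalar linear measurements fixed in advance, so our schemes form a larger class. We show that they beat the first-order bound. Kacham and Woodruff (2023) allow general linear measurements, and bound the rounds of adaptivity needed for matrix recovery.

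The idea behind our algorithm is known. Sequential AMP was studied by Caltagirone et al. (2014). Rossetti et al. (2024) analyze round-robin AMP for spiked matrices and observe that it can save matrix multiplications. Our contribution is the converse: for regression, no adaptive choice of linear measurements estimates the task vector better.

## 2 Preliminaries

The context is $(X,\mathbf y)\in\mathbb R^{C\times d}\times\mathbb R^C$. The embedding matrix with query $x_q$ and initial guess $y_q$ is
$$E=\begin{bmatrix}X^\top&x_q\\ \mathbf y^\top&y_q\end{bmatrix}.$$

**Linear regression tasks.** The task is $\hat w\sim\mathcal N(w_\star,I_d)$, with an arbitrary known prior mean $w_\star$. The entries of $X$, $x_q$ and $\xi\in\mathbb R^C$ are independent standard Gaussians, and $\mathbf y=X\hat w+\sqrt{\nu d}\,\xi$. Thus $\nu>0$ is the noise-to-signal ratio. Throughout, $d\to\infty$ and $C/d\to\alpha>1$, and we put $\gamma=1/\alpha$. Define
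$$\theta=\frac{\hat w-w_\star}{\sqrt d},\qquad Z=\Big[X,\ \frac{\mathbf y-Xw_\star}{\sqrt d}\Big],\qquad G=\frac{Z^\top Z}{C}.$$

**Multi-head linear self-attention.** After merging weight matrices as in Xie et al. (2025), a layer with any number of heads outputs
$$y_q+\frac1C\sum_h b_h^\top[X,\mathbf y]^\top[X,\mathbf y]\,W_h\begin{bmatrix}x_q\\y_q\end{bmatrix}=y_q+\langle A,G\rangle .$$
Here $A$ is a symmetric matrix determined by the weights $(b_h,W_h)$ and the query token. Conversely, a single head can return any bilinear form $b^\top Ga$.

**Refinement schemes.** A *round* is one such pass. Its weights and query token are arbitrary measurable functions of the earlier outputs and an independent random seed. A round is *query-aware* if these choices may also depend on the true query $x_q$, and *blind* otherwise.

A $(T,T')$-*scheme* makes $T$ blind rounds and then $T'$ query-aware rounds. Its prediction $f$ is any function of the outputs, the seed and $x_q$. Blind rounds can be used to build the vector $w$ of a guess $y_q=w^\top x_q$. Feeding each prediction back as the next guess is a $(0,T')$-scheme.

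**ICL risk.** The normalized risk is $\mathcal R(f)=d^{-1}\mathbb E(f-\hat w^\top x_q)^2$. We write $\mathcal R^*(T,T')$ for its infimum over $(T,T')$-schemes. Put
$$\varphi(m)=\frac{m+\nu}{m+\nu+\alpha}.$$
The limiting risk of one optimally tuned GD step from $w_\star$ is $\varphi(1)$. The limiting Bayes risk is the fixed point $m_\infty\in(0,1)$ of $\varphi$. Both facts are recovered in the appendix.

## 3 The Exact Risk of Refinement

### 3.1 Formulation of the Cyclic Scheme

Split the coordinates into $B$ nearly equal blocks. Let $\tilde X=X/\sqrt C$ and $\tilde{\mathbf y}=(\mathbf y-Xw_\star)/\sqrt C$. Define the scalars
$$m_t=\Big(1-\frac tB\Big)_++\frac1B\sum_{i=(t-B)_+}^{t-1}\varphi(m_i),\qquad \kappa_t=1-\varphi(m_t).$$
Starting from $w^0=0$, set
$$r^t=\tilde{\mathbf y}-\tilde Xw^t+\frac1{\alpha B}\sum_{i=(t-B)_+}^{t-1}\kappa_ir^i,\qquad h^t=w^t+\tilde X^\top r^t. \tag{1}$$
The vector $w^{t+1}$ equals $\kappa_th^t$ on block $t \bmod B$ and equals $w^t$ elsewhere. This is block coordinate descent with shrinkage and momentum.

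By induction, $r^t$ is $Z$ times a vector known to the scheme. Each coordinate of $h^t$ therefore costs one blind round with one head, and each step costs about $d/B$ rounds. After $t$ steps, the scheme can predict $(w_\star+w^t)^\top x_q$. With one query-aware round, it can predict $(w_\star+\kappa_th^t)^\top x_q$.

### 3.2 Analysis

Let $m:[0,\infty)\to(0,1]$ be the unique solution of
$$m(\tau)=(1-\tau)_++\int_{(\tau-1)_+}^{\tau}\varphi(m(\sigma))\,d\sigma. \tag{2}$$
It is Lipschitz and strictly decreasing. For $\tau\le1$ it equals $\sqrt{(1+\nu+\alpha)^2-2\alpha\tau}-\nu-\alpha$.

**Theorem 1.** *Let $T/d\to\tau\in[0,\infty)$. Then:*

*(i) $\mathcal R^*(T,0)\to m(\tau)$.*

*(ii) If $1\le T'=o(d)$, then $\mathcal R^*(T,T')\to\varphi(m(\tau))$.*

*The cyclic scheme approaches both limits as $B\to\infty$.*

Taking $T=0$ in (ii) gives the following.

**Corollary 2.** *One GD step from the prior mean is asymptotically optimal among all schemes with $o(d)$ rounds, whatever their heads and guesses.*

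The proof is in Appendix B and combines two facts. First, when the current error is $\mu$, almost every direction of $\hat w$ has posterior variance at least $\varphi(\mu)$. Second, one round can lower this bound in only one direction. Hence, for each earlier time $\sigma$, at most a fraction $\tau-\sigma$ of the directions can have variance below $\varphi(m(\sigma))$ at time $\tau$. Summing over directions gives (2). The cyclic scheme achieves equality because it always refreshes its oldest coordinates.

**Relation to earlier work.** A full gradient costs $d$ rounds. By Celentano et al. (2020), the best first-order method with $k$ gradients has risk $\varphi^{\circ k}(1)$, the $k$-fold iterate. This class includes GD with any step sizes and momentum. Equation (2) gives $m(k)<\varphi(m(k-1))$, so $m(k)<\varphi^{\circ k}(1)$ for every $k\geq1$.

For example, take $\alpha=2$ and $\nu=1$. With $d$ blind rounds, GD has risk $0.5$ and the optimum is $\sqrt{12}-3\approx0.464$. The Bayes risk is $\sqrt2-1\approx0.414$.

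## 4 Refinement with Full Access to the Query

A scheme that knows $x_q$ from the start needs only one linear functional of the solution. It can work forward from the labels, backward from the query, or on mixtures of the two. None of these options changes the exponent.

Let $\rho=\varphi'(m_\infty)\in(0,1)$, and let $\lambda$ be the positive root of
$$\rho\,(e^\lambda-1)=\lambda. \tag{3}$$

**Theorem 3.** *There is a constant $c=c(\alpha,\nu)>0$ such that, whenever $T/d\to\tau\in(0,\infty)$,*
$$c\,e^{-\lambda\tau}\le\liminf\mathcal R^*(0,T)-m_\infty\le\limsup\mathcal R^*(0,T)-m_\infty\le m(\tau)-m_\infty\le\rho^{-1}e^{-\lambda\tau}.$$

The proof is in Appendix C. The excess risk is bounded below by the determinant of a $2\times2$ matrix that records the forward and backward errors. A log-determinant potential limits how fast this determinant can fall.

**Relation to earlier work.** The best first-order method has excess risk $\Theta(\rho^k)$ after $kd$ rounds. Since $e^{\lambda/2}<(e^\lambda-1)/\lambda<e^\lambda$, we have
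$$\log(1/\rho)<\lambda<2\log(1/\rho),$$
and the ratio $\lambda/\log(1/\rho)$ tends to $2$ as $\rho\to1$. Reaching excess risk $\delta$ takes $d\,(\lambda^{-1}\log(1/\delta)+O(1))$ rounds, where $d\to\infty$ first. In the ill-conditioned limit, this is half of what accelerated GD needs.

## 5 Conclusion

Repeated refinement has two regimes. With $o(d)$ rounds, nothing improves on the GD step that a correct initial guess provides. With order $d$ rounds, the optimal learner updates coordinates in turn. Its risk follows the delay equation (2), and full access to the query cannot improve its exponent.

**Limitations.** The results are asymptotic. They require Gaussian isotropic data, $\alpha>1$ and $\nu>0$, so they exclude the exactly noiseless model of Xie et al. (2025). With order $d$ query-aware rounds, we determine the excess risk only up to a constant factor. We do not study whether training finds the cyclic scheme.

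## Appendix A. Wishart Matrices under Adaptive Queries

### A.1 Setting and conventions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\operatorname{sym}Y=(Y+Y^\top)/2$. The constants $K,c>0$ depend only on $\alpha$ and $\nu$. Put $\ell=\lceil\log^{10}d\rceil$.

Let $W$ be the sample second-moment matrix of $n$ independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$. Here $p\in\{d,d+1\}$, $n/d\to\alpha$, $K^{-1}I\preceq\Sigma\preceq KI$ and $\operatorname{rank}(\Sigma-I)\le2$. The density of $W$ is proportional to $e^{-\mathcal V}$, where
$$\mathcal V=\tfrac n2\operatorname{tr}(\Sigma^{-1}W)-\tfrac{n-p-1}2\log\det W,\qquad \nabla\mathcal V=\tfrac n2(\Sigma^{-1}-\Theta),\qquad \Theta=\tfrac{n-p-1}nW^{-1}.$$

When $\Sigma=I$, we also use $R=(W+H)^{-1}$. Here $H$ is fixed, and is the sum of a multiple $(s+o(1))I$ of the identity, with $s>0$, and a bounded positive semidefinite matrix of rank one. By the Marchenko–Pastur law, $d^{-1}\operatorname{tr}R\to g$, where
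$$\frac1g=s+\frac1{1+\gamma g},\qquad\text{equivalently}\qquad 1-\gamma+\gamma sg=\frac1{1+\gamma g}. \tag{4}$$

**Queries and slices.** An algorithm makes $T=O(d)$ adaptive queries $\langle A_t,W\rangle$. We may take the $A_t$ orthonormal, by Gram–Schmidt and by replacing redundant queries with new ones. Let $\mathcal A$ be their span, $\Pi$ the projection onto it, and $\Gamma=\sum_tA_t^2$. Since $\operatorname{tr}\Gamma=T$, any projector $Q$ that kills the top $L$ eigenvectors of $\Gamma$ has $\|Q\Gamma Q\|\le T/L$.

The matrices that produce a given answer vector form an affine *slice* parallel to $\mathcal A^\perp$. Applying Fubini's theorem one query at a time, Lebesgue measure factors into Lebesgue measure on the answers and Lebesgue measure on the slice. So, given the answers, $W$ has density proportional to $e^{-\mathcal V}$ on the slice. We write $\mathsf E$, $\operatorname{Var}$ and $\operatorname{Cov}$ for this conditional law, and $\bar f=\mathsf Ef$.

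**Rare events.** The event $\Omega=\{K^{-1}I\preceq W\preceq KI\}$ fails with probability at most $e^{-cd}$. Also, $\|W\|$ and $\|W^{-1}\|$ have bounded moments of each fixed order. Every integrand below is bounded by fixed powers of $d$ and of these two norms. By the Cauchy–Schwarz and Markov inequalities, $\Omega^c$ contributes an exponentially small amount to each slice expectation, outside an exponentially rare set of slices. We therefore treat $W$ and $W^{-1}$ as bounded. We do the same for normalized Gaussian vectors such as $\theta$.

**Error terms.** The notation $o(\cdot)$ refers to convergence in probability, with all parameters other than $d$ fixed. For bounded quantities it implies convergence in $L^2$, so it survives conditional expectation.

For symmetric matrices of size $O(d)$, write $M\simeq M'$ if $|M-M'|^2=o(d)$. Write $M\succsim M'$ if $M\succeq M''$ for some $M''\simeq M'$. Bounded matrices are $\simeq$ if their difference has rank $o(d)$ or operator norm $o(1)$. By the Hoffman–Wielandt inequality, $\simeq$ preserves asymptotic eigenvalue distributions.

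**Contractions.** For a vector $v$, define $\mathsf T_vB=Bv$ on symmetric matrices $B$. Then $\mathsf T_v^*x=\operatorname{sym}(xv^\top)$, and
$$\mathsf T_v\mathsf T_w^*=\tfrac12\big((v\cdot w)I+wv^\top\big),\qquad|\Pi\mathsf T_w^*|^2=w^\top\Gamma w. \tag{5}$$
For bounded vectors $v,w$ and a bounded matrix $F$, it follows that
$$\operatorname{tr}(\Pi^\perp\mathsf T_w^*F\mathsf T_v)=\tfrac12(v\cdot w)\operatorname{tr}F+O\big(1+\sqrt{T\,w^\top\Gamma w}\big). \tag{6}$$

### A.2 Integration by parts and conditional means

**Lemma 4.** *Let $f$ be a smooth function on the slice and $U$ a smooth vector field with values in $\mathcal A^\perp$. Assume that they and their derivatives grow at most polynomially in $\|W\|+\|W^{-1}\|$, with fixed degree. Let $DU$ be the derivative along the slice. For large $d$,*
$$\mathsf E\langle\Sigma^{-1}-\Theta,U\rangle=\tfrac2n\,\mathsf E\operatorname{tr}DU, \tag{7}$$
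$$\operatorname{Var}f\ge2\,\mathsf E\,\partial_Uf-\operatorname{cost}(U), \tag{8}$$
$$\operatorname{Var}f\le\tfrac2{n-p-1}\,\mathsf E\big[\|W\|^2|\nabla f|^2\big], \tag{9}$$
*where $\operatorname{cost}(U)=\mathsf E\big[\tfrac{n-p-1}2\operatorname{tr}(W^{-1}UW^{-1}U)+\operatorname{tr}((DU)^2)\big]$.*

*Proof.* Put $\delta(U)=\langle\nabla\mathcal V,U\rangle-\operatorname{tr}DU$. The density vanishes to order at least $(n-p-1)/2$ at the boundary, so integration by parts gives $\mathsf E\partial_Uf=\mathsf E[f\delta(U)]$. Taking $f=1$ gives (7).

Direct differentiation gives
$$\partial_U\delta(U)=\nabla^2\mathcal V(U,U)+\operatorname{tr}((DU)^2)+\delta(\partial_UU).$$
Taking $f=\delta(U)$ therefore gives $\mathsf E\delta(U)^2=\operatorname{cost}(U)$. Expanding $\mathsf E(f-\bar f-\delta(U))^2\ge0$ proves (8). Inequality (9) is the Brascamp–Lieb (1976) variance inequality on the slice. ∎

By (9), every vector-valued function of $W$ with bounded derivative has covariance $\preceq(K/n)I$. By (7) with constant fields, the matrix $\Lambda:=\bar\Theta-\Sigma^{-1}$ lies in $\mathcal A$.

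**Lemma 5.** *Outside an event of exponentially small probability, the norms $|\bar W-\Sigma|$, $|\Lambda|$ and $|\bar R-g_dI|$ are at most $K\log d$, where $g_d\to g$.*

*Proof.* Let $h$ be $W$, $\Theta$ or $R$. Its unconditional mean is $\Sigma$, $\Sigma^{-1}$, or within $K$ of $g_dI$ in Frobenius norm, respectively. Let $B$ be the unit matrix in the direction of $\bar h-\mathbb Eh$. It is a function of the answers.

On $\Omega$, the answers lie in a ball of radius $K\sqrt d$. Translating $W\in\Omega$ by an element of $\mathcal A$ of norm at most $d^{-2}$ changes $\mathcal V$ and $\langle B,h\rangle$ by $o(1)$. Thicken each slice in this way and integrate over the answers. This gives
$$\mathbb P\big(\Omega,\ \langle B,h-\mathbb Eh\rangle>\log d\big)\le K(Kd^{5/2})^T\sup_{|B'|=1}\mathbb P\big(\Omega',\ \langle B',h-\mathbb Eh\rangle>\tfrac12\log d\big),$$
where $B'$ is deterministic and $\Omega'$ is $\Omega$ with a larger constant.

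On $\Omega'$, the function $\langle B',h\rangle$ is $K/\sqrt n$-Lipschitz in the underlying Gaussian sample. Lipschitz extension and Gaussian concentration bound the supremum by $e^{-cd\log^2d}$, while the prefactor is $e^{O(d\log d)}$. Hence $\mathbb E(\langle B,h-\mathbb Eh\rangle-\log d)_+$ is exponentially small. Conditioning on the answers and applying Markov's inequality finishes the proof. ∎

Lemma 5 and (9) give $\mathsf E|\Pi(\Sigma^{-1}-\Theta)|^2=O(\log^2d)$. Applying (7) to $\Pi^\perp U_0$, we obtain
$$\mathsf E\langle\Sigma^{-1}-\Theta,U_0\rangle=\tfrac2n\mathsf E\operatorname{tr}(\Pi^\perp DU_0)+o(1)\qquad\text{if }\ \mathsf E|\Pi U_0|^2=o(\log^{-2}d). \tag{10}$$

### A.3 A covariance bound that drops by rank one per query

Let $a$ be a bounded $p\times k$ matrix with $k\le2$. For an orthogonal projector $P$ and $\varepsilon\in(0,1)$, define a quadratic form on $z\in\mathbb R^{p\times k}$ by
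$$\Phi^P(z)=\min_{A\in\mathcal A}\Big\{\big|(za^\top-AP)W^{1/2}\big|^2+\varepsilon|A|^2\Big\}. \tag{11}$$
We identify it with its matrix, which satisfies $0\preceq\Phi^P\preceq KI$. It has three elementary properties.

* **(P1)** Adding $b$ dimensions to $\mathcal A$ lowers $\Phi^P$ by a positive semidefinite matrix of rank at most $b$. Indeed, $\Phi^P$ is a Schur complement.
* **(P2)** If $P'\succeq P$ is a projector and $\operatorname{tr}\Gamma(P'-P)=o(d)$, then $\Phi^{P'}\simeq\Phi^P$. Indeed, $\Phi^P=\varepsilon\,\mathsf Z^*(\varepsilon+\mathsf L\mathsf L^*)^{-1}\mathsf Z$ for the bounded maps $\mathsf Zz=za^\top W^{1/2}$ and $\mathsf LA=APW^{1/2}$. The change in $\mathsf L$ has squared Frobenius norm at most $K\operatorname{tr}\Gamma(P'-P)$.
* **(P3)** Let the columns of $V$ be an orthonormal basis of the range of $P$, and put $q=(V,a)$. Then $\Phi^P$ depends on $(a,W)$ only through $q^\top Wq$. This dependence is $K/\varepsilon$-Lipschitz in operator norm, because the minimizer satisfies $\varepsilon|A|^2\le K|z|^2$.

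**Lemma 6.** *Let $P$ be constant on the slice and of polylogarithmic rank. Suppose $Q=I-P$ satisfies $\|Q\Gamma Q\|=O(d/\ell^2)$.*

*(a) If $a$ is constant on the slice, then $n\operatorname{Cov}(Wa)\succsim\Phi^P-K\sqrt\varepsilon\,I$.*

*(b) If $a=Rv$ with $v$ bounded and constant, then $n\operatorname{Cov}(a)\succsim g^2\Phi^P-K\sqrt\varepsilon\,I$.*

*Proof.* **Step 1: Enlarge the range of $P$.** Add to it the columns of $\bar a$ and $\mathsf E[Wa]$, the range of $\Sigma-I$, and the top $\ell$ singular vectors of each matrix in Lemma 5. These are $O(\ell)$ dimensions, so by (P2) the form changes only up to $\simeq$. Now $\|Q(\bar W-I)\|$ and $\|Q(\bar\Theta-I)\|$ are $o(1)$. In case (b), so is $\|Q(\bar R-gI)\|$.

By (9), the matrices $n\operatorname{Cov}$ in the statement are bounded. It therefore suffices to bound them below on unit vectors $z=Qz$. All estimates below are uniform in $z$.

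Put $\Xi=\mathsf E[q^\top Wq]$ and $\Delta=(-QAV,\,z)$, and define
$$\Phi^\circ(z)=\min_{A\in\mathcal A}\big\{\operatorname{tr}(\Delta\Xi\Delta^\top)+\varepsilon|A|^2\big\}.$$
Inserting $Q$ in (11) is a change of polylogarithmic rank, and $\|q^\top Wq-\Xi\|=o(1)$ by (9). So $\Phi^\circ\simeq\Phi^P$.

**Step 2: Construct a field that is almost tangent to the slice.** Fix the minimizer $A$, and set
$$Y=\Delta q^\top W,\qquad U_0=Y+Y^\top,\qquad U=\Pi^\perp U_0.$$
We have $|\Delta|^2\le K/\varepsilon$ and $\mathsf E|Y|^2\le K$. Since $\Delta=Q\Delta$, also $\operatorname{tr}(\Delta^\top\Gamma\Delta)=o(d)$. The first-order condition for $A$ gives
$$\Pi\operatorname{sym}(\bar YP)=\varepsilon A,\qquad\Phi^\circ(z)=\mathsf E\langle z,Ya\rangle. \tag{12}$$
Step 1 gives $|\bar YQ|=o(1)$.

Let $q_l$ and $\delta_l$ be the columns of $q$ and $\Delta$. Then $\partial_B(Wq_l)=F_lBq_l$, where $F_l=I$ for a constant column and $F_l=I-WR$ for a column of $Rv$. So (9) gives
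$$\sum_t\operatorname{Var}\langle A_t,Y\rangle\le\frac Kn\sum_t|A_t\Delta|^2=o(1).$$
These three estimates yield $\mathsf E|\Pi U_0|^2\le K\varepsilon+o(1)$.

**Step 3: Bound the cost.** We have
$$\tfrac{n-p-1}2\operatorname{tr}(W^{-1}U_0W^{-1}U_0)=n\operatorname{tr}(\Delta^\top\Theta\Delta\;q^\top Wq)+(n-p-1)\operatorname{tr}\big((q^\top\Delta)^2\big).$$
Step 1 and (9) give $|\Delta^\top\Theta\Delta-\Delta^\top\Delta|=o(1)$ and, more precisely, an $o(1)$ error after tracing against $q^\top Wq$. Indeed, the mean is controlled by $\|Q(\bar\Theta-I)Q\|\,|\Delta|^2$, and the fluctuation is $n^{-1/2}\operatorname{polylog}d$. Also $V^\top\Delta=0$ and $a^\top\Delta=(a-\bar a)^\top\Delta$, so $\mathsf E|q^\top\Delta|^2=O(1/n)$. The display therefore has mean at most $n\Phi^\circ(z)+o(n)$. Replacing $U_0$ by $U$ adds at most $Kn\sqrt\varepsilon+o(n)$.

Next, $DU=2\Pi^\perp\sum_l\mathsf T_{\delta_l}^*F_l\mathsf T_{q_l}\Pi^\perp$. By cyclicity of the trace and (5),
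$$|\operatorname{tr}((DU)^2)|\le K\sum_{l,l'}|\mathsf T_{q_l}\Pi^\perp\mathsf T_{\delta_{l'}}^*|^2\le K\big(p|q^\top\Delta|^2+|q|^2|\Delta|^2+\|q\|^2\operatorname{tr}(\Delta^\top\Gamma\Delta)\big).$$
The right side has mean $o(d)$. Hence $\operatorname{cost}(U)\le n(\Phi^\circ(z)+K\sqrt\varepsilon+o(1))$.

**Step 4: Apply (8).** In case (a), take $f=\langle z,Wa\rangle$. Here $Y^\top a=0$, so (12) gives $\mathsf E\partial_Uf\ge\Phi^\circ(z)-K\sqrt\varepsilon-o(1)$. Apply (8) to $U/n$.

In case (b), take $f=\langle z,a\rangle$. Then
$$-\partial_{U_0}f=\operatorname{tr}(z^\top R\Delta\,q^\top Wa)+\operatorname{tr}(z^\top RWq\,\Delta^\top a).$$
The second term is $o(1)$, and $z^\top R\Delta=g\,z^\top\Delta+o(1)$. So $-\mathsf E\partial_Uf\ge g\Phi^\circ(z)-K\sqrt\varepsilon-o(1)$. Apply (8) to $-gU/n$. ∎

## Appendix B. Proofs of Section 3

### B.1 Upper bounds in Theorem 1

We use the following form of state evolution (Bayati and Montanari, 2011; Javanmard and Montanari, 2013). The reduction that permits memory is described in Montanari and Wu (2022, Remark 4.1).

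*Let $\tilde X$ have independent $\mathcal N(0,1/C)$ entries. Consider*
$$u^t=\tilde Xq^t-\sum_{i<t}b_{ti}r^i,\qquad v^t=\tilde X^\top r^t-\sum_{i\le t}c_{ti}q^i.$$
*Here $q^t=f_t(v^{<t})$ and $r^t=g_t(u^{\le t})$ are coordinatewise Lipschitz functions. They may also depend on side variables that are independent of $\tilde X$ and whose empirical laws converge with all moments. Let $b_{ti}=\alpha^{-1}\mathbb E\partial_if_t$ and $c_{ti}=\mathbb E\partial_ig_t$. For fixed $t$, the empirical laws of $u^t$ and $v^t$ converge, with second moments, to centered Gaussians independent of the side variables. Their variances are $\alpha^{-1}\mathbb Ef_t^2$ and $\mathbb Eg_t^2$.*

Put $w=\hat w-w_\star$. Iteration (1) has this form with
$$q^t=w-w^t,\qquad v^t=h^t-w,\qquad r^t=u^t+\sqrt{\nu d/C}\,\xi.$$
The side variables are $w$, the block labels and the noise.

Suppose that $|w-w^t|^2/d\to m_t$. Then $h^t$ behaves as $w$ plus independent Gaussian noise of variance $(m_t+\nu)/\alpha$. So $\kappa_th^t$ has mean squared error $\varphi(m_t)$ on every block. Averaging over the blocks gives $|w-w^{t+1}|^2/d\to m_{t+1}$.

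The errors are bounded by polynomials in $\|\tilde X\|$, $|w|^2/d$ and $|\xi|^2/d$, so their expectations converge too. The two predictions of Section 3.1 thus have limiting risks $m_t$ and $\varphi(m_t)$. Finally, $m_t$ is an Euler discretization of (2), and Gronwall's inequality gives $m_t=m(t/B)+O(1/B)$ for bounded $t/B$. Take the largest $t$ with $t/B<\tau$, or $t=0$ if $\tau=0$. ∎

### B.2 Lower bound in Theorem 1(i)

Let $u=(\theta,-1)$ and $S=X^\top X/C$. Vectors in $\mathbb R^d$ are padded with a zero when needed. Given $\theta$, the matrix $G$ fits Appendix A with $n=C$, $p=d+1$ and
$$\Sigma^{-1}=\operatorname{diag}(I_d,0)+uu^\top/\nu,\qquad\det\Sigma=\nu.$$
We include $x_q$ in the seed, so the argument below also applies to query-aware rounds.

**Step 1: Reveal a little more information.** Fix a large $J$, put $h=\tau/J$, and place checkpoints after rounds $t_j=\lfloor jT/J\rfloor$ for $0\le j\le J$. At checkpoint $j$, let $P_j^0$ project onto the span of the range of $P^0_{j-1}$ and the top $\ell^{J+2-j}$ eigenvectors of the current $\Gamma$. Then insert queries that reveal $P_j^0GP_j^0$. Only polylogarithmically many queries are inserted.

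Let $\mathcal A_j$, $\Gamma_j$ and $\mathcal F_j$ be the resulting span, matrix and transcript. Then
$$\|Q_j^0\Gamma_jQ_j^0\|=O(d/\ell^{J+2-j}). \tag{13}$$

For the analysis only, we also reveal $\tilde\theta=\theta+\zeta/\sqrt\omega$, with an independent $\zeta\sim\mathcal N(0,I_d)$. The queries do not depend on $\zeta$. Let $\mathcal G_j=(\mathcal F_j,\tilde\theta)$. Let $\hat\theta_j$ and $\mathcal C_j$ be the mean and covariance of $\theta$ given $\mathcal G_j$, and put
$$e_j=\theta-\hat\theta_j,\qquad\mu_j=\operatorname{tr}\mathcal C_j .$$
The risk of a blind scheme is at least $\mathbb E\mu_J$.

Take any $\omega_0$ with $d/\log d\le\omega_0=o(d)$. We use the standard identity $\frac{d}{d\omega}\mathbb E\mu_j=-\mathbb E|\mathcal C_j|^2$; see El Alaoui and Montanari (2022) for this use of side information. It lets us choose $\omega\in[\omega_0,2\omega_0]$ with $\sum_j\mathbb E|\mathcal C_j|^2\le(J+1)/\omega_0$.

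Let $P_j$ project onto the range of $P_j^0$ enlarged by the vectors $\hat u_i=(\hat\theta_i,-1)$ for $i\le j$. It is $\mathcal G_j$-measurable and has polylogarithmic rank. Since also $|\theta|^2\to1$, we get
$$|P_je_j|=o(1),\qquad|e_j|^2=\mu_j+o(1),\qquad e_j\cdot u=\mu_j+o(1). \tag{14}$$

Moreover, $\sqrt\omega\,e_j=\mathbb E[\zeta\mid\mathcal G_j]-\zeta$. Jensen's inequality gives, for every $\mathcal F_j$-measurable seminorm $\mathsf N$,
$$\mathbb E\,\mathsf N(e_j)\le2\,\mathbb E\,\mathsf N(\zeta)/\sqrt\omega. \tag{15}$$

The map $A\mapsto Q_j^0A\zeta$ on $\mathcal A_j$ is a Gaussian matrix series. Its two variance parameters are at most $\|Q_j^0\Gamma_jQ_j^0\|$ and $1$. The expected norm of such a series of size $O(d)$ is $O(\sqrt{v\log d})$, where $v$ is the larger parameter (Tropp, 2015, Theorem 4.1.1). So (15) gives the following bounds in mean:
$$\sup_{A\in\mathcal A_j,\,|A|\le1}|Q^0_jAe_j|+|P_j^0e_j|=O\Big(\frac{\log d}\ell\Big),\qquad(e_j^\top\Gamma_je_j)^{1/2}=O(\sqrt{\log d}). \tag{16}$$

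From now on, the slice at checkpoint $j$ is the law of $G$ given $(\theta,\mathcal G_j)$. Let $\Phi_j$ be the form (11) with $a=u$, span $\mathcal A_j$ and the common projector $P_J$. The rank of $P_J-P_j^0$ is $O(\ell^{J+1-j})$. By (13) and (P2), using $P_j$ or $P_j^0$ in place of $P_J$ changes $\Phi_j$ only up to $\simeq$.

**Step 2: Bound $\Phi_j$ below by the current error.** We claim that
$$\Phi_j\succsim\frac{\nu\mu_j}{\mu_j+\nu}\,I. \tag{17}$$
Drop the index $j$. Let $k$ minimize $(u-k)^\top\bar G(u-k)$ over the range of $P$, and let $\mathcal E$ be the minimum. Minimizing (11) over all matrices $A$, symmetric or not, and using (9) gives $\Phi^P\succeq(\mathcal E-o(1))I$.

To compute $\mathcal E$, put $r=G(u-k)$. Then $P\bar r=0$. Both $k$ and $\hat u=u-e$ lie in the range of $P$, so $e\cdot\bar r=u\cdot\bar r=\mathcal E$.

Let $U_0=\operatorname{sym}(er^\top)$. Since $\bar r=Q^0\bar r$, (16) bounds $|\Pi\bar U_0|$ by $O(\log d/\ell)$. By (9), the total variance of $\Pi U_0$ is at most $Ke^\top\Gamma e/n$. So (10) applies. With $DU_0=\mathsf T_e^*\mathsf T_{u-k}$ and (6), it reads
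$$e\cdot\bar r+\frac{(e\cdot u)(u\cdot\bar r)}\nu-(1-\gamma)\,e\cdot(u-k)=\gamma\,e\cdot(u-k)+o(1).$$
By (14), this says $\mathcal E(1+\mu/\nu)=\mu+o(1)$, which proves (17).

**Step 3: Show that $\Phi_j$ is almost determined by $\mathcal G_j$.** We apply (P3) with $P_j^0$. The matrix $P_j^0GP_j^0$ has been revealed, and $u^\top Gu\to\nu$. It remains to determine $P_j^0Gu$.

The last coordinate of $Gu$ tends to $-\nu$. Put $s_d=\nu d/C$. Given $G$, the vector $\theta$ is Gaussian with mean equal to the ridge estimator $\theta_B$ and covariance $(\nu/C)(S+s_dI)^{-1}$. Hence
$$(Gu)_{1:d}+s_d\theta=(S+s_dI)(\theta-\theta_B)$$
is conditionally centered, with covariance $\preceq(K/d)I$. The projector $P_j^0$ is a function of $G$ and the seed. Together with (16), this gives $P_j^0Gu=-P_j^0(s_d\hat\theta_j,\nu)+o(1)$. Therefore $\Phi_j\simeq\mathbb E[\Phi_j\mid\mathcal G_j]$.

**Step 4: Bound the posterior covariance.** The density of $\theta$ given $\mathcal G_j$ is proportional to
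$$e^{-d|\theta|^2/2-\omega|\tilde\theta-\theta|^2/2}\int_{\text{slice}}(\det G)^{(C-d-2)/2}\,e^{-\frac C2(\operatorname{tr}S+u^\top Gu/\nu)}\,dG.$$
The Hessian of its negative logarithm is
$$\mathcal H_j=(d+\omega)I+\frac C\nu\bar S-\frac{C^2}{\nu^2}\operatorname{Cov}\big((Gu)_{1:d}\big). \tag{18}$$
The Cramér–Rao inequality for this density gives $\mathcal C_j\succeq\mathbb E[\mathcal H_j\mid\mathcal G_j]^{-1}$. Lemma 5 gives $\bar S\simeq I$. By Lemma 6(a) and Step 3,
$$d^{-1}\mathbb E[\mathcal H_j\mid\mathcal G_j]\precsim\Big(1+\frac\alpha\nu+K\sqrt\varepsilon\Big)I-\frac\alpha{\nu^2}\Phi_j, \tag{19}$$
where we discard the last row and column of $\Phi_j$.

**Step 5: Count eigenvalues.** For $i\le j$, (P1) shows that $\Phi_i-\Phi_j$ has rank at most $t_j-t_i+o(d)$. Combine this with (17) and (19), and note that
$$1+\frac\alpha\nu-\frac\alpha{\nu^2}\cdot\frac{\nu\mu}{\mu+\nu}=\frac1{\varphi(\mu)}.$$
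Since $\varepsilon$ is arbitrary, all but $t_j-t_i+o(d)$ eigenvalues of $d\,\mathcal C_j$ are at least $\varphi(\mu_i)-o(1)$. With no queries, the form (11) equals $(\nu+o(1))I$. Comparing $\Phi_j$ with it shows likewise that all but $t_j+o(d)$ eigenvalues are at least $1-o(1)$.

For $\tau=0$, this already gives $\mu_J\ge1-o(1)$. For $\tau>0$, summing the eigenvalues in increasing order gives $\mu_0\ge1-o(1)$ and, for $j\geq 1$,
$$\mu_j\ge(1-jh)_++\int_h^{\min(1,jh)}\varphi\big(\mu_{j-\lfloor x/h\rfloor}\big)\,dx-o(1).$$
The numbers $m(jh)$ satisfy the corresponding equality up to $O(h)$. Since $\varphi$ is increasing and Lipschitz, the deficits $\delta_j=(m(jh)-\mu_j)_+$ obey
$$\delta_j\le Kh+Kh\sum_{i<j}\delta_i+o(1).$$
Gronwall's inequality gives
$$\mu_J\ge m(\tau)-Ke^{K\tau}h-o(1). \tag{20}$$
Take expectations, let $d\to\infty$, and then let $J\to\infty$. ∎

### B.3 Lower bound in Theorem 1(ii)

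Apply B.2 to all $T+T'$ rounds, with $\omega_0=\max(d/\log d,\sqrt{dT'})$. We work at the last checkpoint and drop the index $J$. Let $x=x_q/|x_q|$. By (15), $x\cdot e=o(1)$.

Write $\mathcal A=\mathcal A^b\oplus\mathcal A'$ orthogonally, where $\mathcal A^b$ is spanned by the queries made before the first query-aware round. Let $P^b$ project onto the top $\ell^2$ eigenvectors of the matrix $\Gamma$ associated with $\mathcal A^b$. The vector $x$ is uniform on the sphere and independent of $(G,\mathcal A^b)$. So $x^\top Gx\to1$ and $|P^bGx|\to0$.

**Step 1: Construct a field that is almost tangent.** Put $U_0=Gxe^\top+ex^\top G$. With suprema taken over unit matrices,
$$|\Pi U_0|\le K\Big(|P^bGx|+\sup_{A\in\mathcal A^b}|Q^bAe|+\sup_{A\in\mathcal A'}|Ae|\Big).$$
The second term is $o(1)$ by the proof of (16). For the third, each $|A\zeta|$ has mean at most $1$ and is $1$-Lipschitz in $\zeta$. A net argument gives $\mathbb E\sup_{A\in\mathcal A'}|A\zeta|\le K\sqrt{\dim\mathcal A'}=o(\sqrt\omega)$. So (15) applies, and $|\Pi U_0|=o(1)$.

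**Step 2: Compute its effect and its cost.** Let $U=\Pi^\perp U_0$ and $f=x^\top Gu$. By (14), $\mathsf E\partial_Uf=\mu+o(1)$. The first term of the cost is
$$C\,\mathsf E\big[(x^\top Gx)(e^\top\Theta e)\big]+o(d)=C\,e^\top(\Sigma^{-1}+\Lambda)e+o(d).$$
Since $\Lambda\in\mathcal A$, Lemma 5 and (16) give $e^\top\Lambda e=o(1)$. By (5), the second term of the cost is at most
$$4|\mathsf T_x\Pi^\perp\mathsf T_e^*|^2\le K\big(d(x\cdot e)^2+1+e^\top\Gamma e\big)=o(d).$$
Thus $\operatorname{cost}(U)=C\mu(1+\mu/\nu)+o(d)$. Applying (8) to $\frac{\nu}{C(\mu+\nu)}U$ gives
$$C\operatorname{Var}(x^\top Gu)\ge\frac{\nu\mu}{\mu+\nu}-o(1).$$

**Step 3: Conclude.** By (18), $x^\top\mathcal Hx/d\le1/\varphi(\mu)+o(1)$. The Cramér–Rao inequality then gives $d\,x^\top\mathcal Cx\ge\varphi(\mu)-o(1)$. The risk is at least $\mathbb E[|x_q|^2\,x^\top\mathcal Cx]$. Apply (20) and let $J\to\infty$. ∎

## Appendix C. Proofs of Section 4

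Let $s=\nu\gamma$, with $g$ as in (4). The Bayes risk is $(\nu/C)\,\mathbb E\operatorname{tr}(S+s_dI)^{-1}$, which tends to $sg$. By (4), $1+s+\gamma sg=(1+\gamma g)/g$. It follows that $\varphi(sg)=sg$. Hence
$$m_\infty=sg,\qquad\rho=\frac{\gamma g^2}{(1+\gamma g)^2}. \tag{21}$$

### C.1 Upper bound in Theorem 3

We have $\mathcal R^*(0,T)\le\mathcal R^*(T,0)\to m(\tau)$. By concavity of $\varphi$, the function $\delta=m-m_\infty$ satisfies
$$\delta(\tau)\le(1-\tau)_++\rho\int_{(\tau-1)_+}^\tau\delta(\sigma)\,d\sigma.$$
By (3), the function $\rho^{-1}e^{-\lambda\tau}$ satisfies the reverse inequality. Gronwall's inequality gives $\delta(\tau)\le\rho^{-1}e^{-\lambda\tau}$. ∎

### C.2 Lower bound in Theorem 3

**Step 1: Reduce to a bilinear form of a resolvent.** The excess of $\mathcal R(f)$ over the Bayes risk is $d^{-1}\mathbb E(f-f_B)^2$, where $f_B$ is the Bayes prediction. Side information can only help in estimating $f_B$. So reveal $\theta$, $\xi$ and $x_0=X^\top\xi/|\xi|$.

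With $n=C-1$, we have $X^\top X=x_0x_0^\top+nW$, where $W$ is an independent Wishart matrix with $\Sigma=I_d$. Each round is now a linear query of $W$. Put
$$H=\frac{\nu dI+x_0x_0^\top}n,\qquad v_1=\frac{\sqrt\nu\,|\xi|\,x_0-\nu d\,\theta}n,\qquad v_2=\frac{x_q}{\sqrt d}.$$
Then $\theta_B-\theta=Rv_1$, so the excess risk is at least $d\,\mathbb E\operatorname{Var}(v_2^\top Rv_1)$. The Gram matrix of $(v_1,v_2)$ tends to $\operatorname{diag}(s+s^2,1)$. Let $a=R\,(v_1,v_2)$.

Place checkpoints at $t_j=\lfloor jT/J\rfloor$. Let $P_j$ project onto the span of the following, computed at checkpoint $j$:

* the range of $P_{j-1}$;
* the top $\ell^{J+2-j}$ eigenvectors of $\Gamma_j$;
* the top $\ell$ singular vectors of $\bar W-I$;
* the columns of $\bar a$ and $\mathsf E[Wa]$.

Let $\Phi_j$ be the form (11) with span $\mathcal A_j$ and projector $P_J$. By (P2), using $P_j$ instead changes it only up to $\simeq$.

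For a $2d\times2d$ matrix, let $\operatorname{ptr}$ denote the $2\times2$ matrix of the traces of its blocks. Fix $\eta\in(0,1)$ and define
$$\Psi_j=\Phi_j+\eta I,\qquad N_j=d^{-1}\operatorname{ptr}\Psi_j,\qquad M_j=\operatorname{ptr}\operatorname{Cov}_j(a).$$
Lemma 6(b) gives
$$M_j\succeq\gamma g^2(N_j-\eta I)-\big(K\sqrt\varepsilon+o(1)\big)I. \tag{22}$$

**Step 2: Bound $\Psi_j$ below by its own average.** Work at checkpoint $j$. Let $b$ be any fixed linear combination of the columns of $a$. Let $k$ minimize $\mathsf E[(b-k)^\top W(b-k)]$ over the range of $P_j$, and let $\mathcal E$ be the minimum. Put
$$e=b-\bar b,\qquad r=W(b-k),\qquad\mu=\mathsf E|e|^2.$$
Then $P_j\bar r=0$, so $\bar r=-Q_j(\bar W-I)k$. By Lemma 5, its norm is $O(\log d/\sqrt\ell)$. Also,
$$\mathsf E[r\cdot e]=\mathsf E[r\cdot b]=\mathcal E,\qquad\mathsf E[e\cdot b]=\mathsf E[e\cdot(b-k)]=\mu.$$

Let $U_0=\operatorname{sym}(re^\top)$. By (9), both $r$ and $e$ have covariance $\preceq(K/n)I$. Hence $|\bar U_0|^2=O(1/d)$, and
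$$\mathsf E|\Pi(U_0-\bar U_0)|^2\le\frac Kn\,\mathsf E\big[e^\top\Gamma e+r^\top\Gamma r\big]=O\big(1/d+|\bar r|^2\big).$$
So (10) applies. The derivative of the field is
$$DU_0=\mathsf T_e^*(\mathsf T_{b-k}-WR\,\mathsf T_b)-\mathsf T_r^*R\,\mathsf T_b.$$
Using (6) and $d^{-1}\operatorname{tr}(WR)\to1-sg$, identity (10) becomes
$$\mathcal E-(1-\gamma)\mu=\gamma\,(sg\mu-g\mathcal E)+o(1).$$
By (4), $\mathcal E=\mu/(1+\gamma g)^2+o(1)$.

Both $\mathcal E$ and $\mu$ are quadratic forms in the coefficients of $b$. Minimizing (11) over all matrices $A$ therefore gives $\Phi_j\succsim(1+\gamma g)^{-2}M_j\otimes I$. Choose $\varepsilon$ so small that $K\sqrt\varepsilon\le(1-\rho)\eta$. Then (21) and (22) give
$$\Psi_j\succsim\rho\,N_j\otimes I. \tag{23}$$

**Step 3: Track the log-determinant.** By (P1), $X_j=\Psi_{j-1}-\Psi_j$ is bounded, positive semidefinite, and of rank at most $b_j=t_j-t_{j-1}$. Concavity of the logarithm gives
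$$\log\det\Psi_{j-1}-\log\det\Psi_j\le b_j\log\Big(1+\frac{\operatorname{tr}(\Psi_j^{-1}X_j)}{b_j}\Big).$$
Since $\Psi_j\succeq\eta I$, we may invert (23). This gives
$$\operatorname{tr}(\Psi_j^{-1}X_j)\le\frac d\rho\operatorname{tr}\big(N_j^{-1}(N_{j-1}-N_j)\big)+o(d).$$
The eigenvalues of $N_j^{-1}(N_{j-1}-N_j)$ lie in $[0,\beta]$, where $\beta=K\tau/(J\eta)$. On this interval, $x\le(1+\beta)\log(1+x)$. So the last trace is at most $(1+\beta)(\log\det N_{j-1}-\log\det N_j)$.

Put $D=\log\det N_0-\log\det N_J$. Summing over $j$ and using concavity again,
$$\log\det\Psi_0-\log\det\Psi_J\le T\log\Big(1+\frac{(1+\beta)\,d\,D}{\rho T}\Big)+o(d).$$
The left side is at least $dD$. Indeed, $\Psi_0=N_0\otimes I$, and the AM–GM inequality gives $\log\det\Psi_J\le d\log\det N_J$. Thus $x=D/\tau$ satisfies
$$e^x\le1+(1+\beta)x/\rho+o(1).$$
By (3), for $J$ large enough this forces $D\le\lambda\tau+1$ with probability tending to one. Also $\det N_0\ge\det(a^\top Wa)\ge c$. With (22), we conclude that
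$$\det M_J\ge c\,e^{-\lambda\tau}-K\eta-o(1).$$
The matrix $M=M_J$ does not depend on $J$, $\varepsilon$ or $\eta$. Letting $\eta\to0$ gives $\det M\ge ce^{-\lambda\tau}-o(1)$.

**Step 4: Pass from the two vectors to the prediction.** Work at the final checkpoint. Let $e_i=a_i-\bar a_i$ for the two columns of $a$, and put
$$f=v_2^\top Rv_1,\qquad U_0=\operatorname{sym}(e_1e_2^\top),\qquad U=\Pi^\perp U_0.$$
As in Step 2, $\mathsf E|\Pi U_0|^2=o(1)$. By (9), both $a_i\cdot e_j$ and $e_i\cdot e_j$ equal $M_{ij}+o(1)$. Since $\partial_Uf=-a_2^\top Ua_1$,
$$-\mathsf E\,\partial_Uf=\tfrac12\big(M_{11}M_{22}+M_{12}^2\big)+o(1).$$

The first term of $\operatorname{cost}(U)$ is at most $KnM_{11}M_{22}+o(n)$. For the second, we have
$$DU_0=-\mathsf T_{e_2}^*R\,\mathsf T_{a_1}-\mathsf T_{e_1}^*R\,\mathsf T_{a_2}.$$
By (5), $\mathsf T_{a_i}\Pi^\perp\mathsf T_{e_j}^*$ differs from $\frac12M_{ij}I$ by $o(\sqrt d)$ in Frobenius norm. Hence
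$$\operatorname{tr}((DU)^2)=\tfrac12\big(M_{11}M_{22}+M_{12}^2\big)\operatorname{tr}(R^2)+o(d).$$
So $\operatorname{cost}(U)\le KnM_{11}M_{22}+o(n)$. Applying (8) to $-U/(2Kn)$ gives
$$n\operatorname{Var}f\ge c\,M_{11}M_{22}-o(1)\ge c\det M-o(1).$$
Steps 1 and 3 now give $\liminf\mathcal R^*(0,T)-m_\infty\ge c\,e^{-\lambda\tau}$, with $c$ depending only on $\alpha$ and $\nu$. ∎
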